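# A SHORT PROOF THAT THE POSTERIOR VARIANCE VANISHES UNDER THE KNOWLEDGE GRADIENT FOR CONTINUOUS PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Scott, Frazier, and Powell states that their knowledge gradient for continuous parameters (KGCP) policy drives the posterior variance to zero at every decision. We give a short proof in the same setting: a compact domain, a function drawn from a Gaussian process prior with a fixed Gaussian covariance, Gaussian noise of constant positive variance, and exact maximization of the KGCP. We compare a candidate decision with the average of the sampled decisions, which is estimated accurately under every policy. This bounds the posterior variance in terms of the KGCP, and a telescoping sum finishes the proof. The original assumptions on posterior means and posterior correlations are not needed, and the almost sure convergence is uniform over the domain.

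**Key words.** Knowledge Gradient, Bayesian Global Optimization, Gaussian Process Regression, Consistency

**AMS subject classifications.** 62L05, 60G15

## 1. Introduction

A policy for maximizing an expensive, noisy function should not remain permanently ignorant about part of its domain. For a policy that looks only one measurement ahead, this property is far from evident. Scott, Frazier, and Powell [8] introduced such a policy, the knowledge gradient for continuous parameters (KGCP). Their main convergence result, Corollary 5.7, says that under four assumptions the posterior variance tends to zero at every decision. (We use the numbering of the authors' manuscript.) Two of the assumptions fix the model and the policy. The other two require differences of posterior means to stay bounded and posterior correlations to stay away from $\pm1$.

Our proof starts from a simple observation. After $n$ measurements with noise variance $\lambda$, the *average* of the function over the sampled decisions has posterior variance at most $\lambda/n$, wherever those decisions lie. One more measurement therefore barely moves our estimate of this average. It does move our estimate at the measured decision, if the variance there is large. So the measured decision has some chance of overtaking all the sampled ones, or else of falling well behind their average, and the KGCP cannot be small. But the expected KGCP values collected by any policy have a finite sum.

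Our contributions, for the Bayesian model of [8], are these: (1) We bound the posterior variance in terms of the KGCP by one inequality that holds for every policy; (2) We deduce the theorem of [8], with uniform convergence, assuming only fixed parameters, constant positive noise variance, and exact maximization; (3) We recover the sample path statements of [8] without the correlation assumption, and obtain a slow rate of convergence as a by-product.

Section 2 discusses earlier proofs and what we take from them. Section 3 sets up the model. Section 4 contains the entire proof of the main theorem. Section 5 gives complements on which that proof does not depend, and Section 6 concludes.

## 2. Literature Review

For finitely many alternatives, convergence of the knowledge-gradient policy is proved in [5] and [6]. For noise-free expected improvement on a continuous domain, see [11] and [3].

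The closest work is [8] itself. Its proof first bounds the variance near an accumulation point of the decisions, through an extremal calculation with repeated measurements. Together with an upper bound on the KGCP, this shows that the KGCP tends to zero along a subsequence. It then bounds the KGCP from below by keeping two lines, those of the candidate and of the best sampled decision, and integrating their maximum in closed form. The two extra assumptions enter here, to keep the intercepts of these lines close and their slopes apart. This step is delicate. The assumptions are stated for fixed pairs of decisions, whereas the best sampled decision changes with $n$, and the bound on the slopes appears to need that decision to have no more variance than the candidate. We keep the idea of comparing two lines, but choose a second line whose slope is automatically small.

Bect, Bachoc, and Ginsbourger [1] develop a general theory based on supermartingales. They prove consistency of the exact knowledge gradient on a compact domain, and in their Section 4.3 they explicitly set the KGCP aside. Their method shows that the expected gains vanish, constructs a limiting Gaussian posterior, and characterizes the posteriors that offer no gain. The method is extended to two-stage problems in [2], and other variants of the knowledge gradient are shown to be consistent in [4] and [10]. Our telescoping step is the supermartingale idea of [1], applied to the best sampled decision. We need no limiting posterior, no martingale convergence theorem, and no continuity of the criterion as a function of the posterior. Takeno [9] notes that finite-sample guarantees for the knowledge gradient with a Gaussian process model are lacking.

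Lemma 4.1 below is a standard fact about Gaussian regression. To our knowledge, the new ingredient is its use in Proposition 4.2.

## 3. The Model

Let $\mathcal X\subset\mathbb R^p$ be compact, and let $\mu$ be a Gaussian process on $\mathcal X$ with continuous paths and constant mean $\mu^0$. At time $n=0,1,\dots$ we choose $x^n\in\mathcal X$ and observe
$$\hat y^{n+1}=\mu(x^n)+\varepsilon^{n+1},$$
where the $\varepsilon^n$ are independent $\mathcal N(0,\lambda)$ variables, independent of $\mu$. The sigma-algebra $\mathcal F^n$ is generated by the first $n$ decisions and observations, and $x^n$ is $\mathcal F^n$-measurable. Any independent randomization used by the policy is included in $\mathcal F^0$. As in [8], probabilities refer to the joint law of the function and the measurements.

### 3.1. Covariance Structure

The prior covariance is
$$\Sigma^0(x,u)=\beta\exp\Big(-\sum_{j=1}^p\alpha_j(x_j-u_j)^2\Big),\qquad \alpha_j>0,\ \beta>0 .$$
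We need the standard fact that $\mathbb E\max_{\mathcal X}|\mu|<\infty$. To check it directly, take independent standard normal variables $\xi_m$ and consider
$$\mu^0+\sqrt\beta\sum_{m\in\{0,1,\dots\}^p}\xi_m\prod_{j=1}^p e^{-\alpha_jx_j^2}\,\frac{(\sqrt{2\alpha_j}\,x_j)^{m_j}}{\sqrt{m_j!}} .$$
The suprema over $\mathcal X$ of the products are summable in $m$, so the series defines a continuous process with an integrable supremum norm. By the Taylor series of the exponential its covariance is $\Sigma^0$, so it has the law of $\mu$. We write
$$r=\mathbb E\big[\max_{\mathcal X}\mu-\min_{\mathcal X}\mu\big]<\infty .$$

### 3.2. Updating Equations

We recall the usual regression formulas (see [7] and [6]). Let $G=[\Sigma^0(x^i,x^j)]_{i,j<n}$, $S=G+\lambda I$, and $k(x)=[\Sigma^0(x^i,x)]_{i<n}$. Given $\mathcal F^n$, the process $\mu$ is Gaussian with mean and covariance
$$\mu^n(x)=\mu^0+k(x)^TS^{-1}[\hat y^{i+1}-\mu^0]_{i<n},\qquad \Sigma^n(x,u)=\Sigma^0(x,u)-k(x)^TS^{-1}k(u).\tag{3.1}$$
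We write $\mathrm{Var}^n$ and $\mathrm{Cov}^n$ for variances and covariances computed from $\Sigma^n$. With
$$\tilde\sigma^n(u,x)=\frac{\Sigma^n(u,x)}{\sqrt{\lambda+\Sigma^n(x,x)}},$$
the recursive form of (3.1) is
$$\mu^{n+1}(u)=\mu^n(u)+\tilde\sigma^n(u,x^n)Z^{n+1},\qquad \Sigma^{n+1}(u,u)=\Sigma^n(u,u)-\tilde\sigma^n(u,x^n)^2,\tag{3.2}$$
where $Z^{n+1}$ is standard normal and independent of $\mathcal F^n$.

Define the largest posterior variance and the range of the posterior mean,
$$V^n=\max_{x\in\mathcal X}\Sigma^n(x,x),\qquad R^n=\max_{\mathcal X}\mu^n-\min_{\mathcal X}\mu^n .$$
By (3.2), $V^n$ is nonincreasing and at most $\beta$. Since $\mu^n(x)=\mathbb E[\mu(x)\mid\mathcal F^n]$ and $\mu^n$ is continuous, almost surely
$$\mathbb E[\min_{\mathcal X}\mu\mid\mathcal F^n]\le\mu^n(x)\le\mathbb E[\max_{\mathcal X}\mu\mid\mathcal F^n]\qquad\text{for all }x\in\mathcal X.\tag{3.3}$$
In particular, $\mathbb E R^n\le r$.

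### 3.3. The Knowledge Gradient for Continuous Parameters

The KGCP of [8], denoted there by $\bar\nu^{KG,n}$, is
$$\nu^n(x)=\mathbb E\Big[\max_{i\le n}\mu^{n+1}(x^i)\,\Big|\,\mathcal F^n,\ x^n=x\Big]-\max_{i\le n}\mu^n(x^i)\Big|_{x^n=x}.\tag{3.4}$$
For a candidate $x$, put $a_i=\mu^n(x^i)$ and $b_i=\tilde\sigma^n(x^i,x)$ for $i<n$, and put $a_n=\mu^n(x)$ and $b_n=\tilde\sigma^n(x,x)$. By (3.2),
$$\nu^n(x)=\mathbb Ef(Z)-f(0),\qquad f(z)=\max_{i\le n}(a_i+b_iz),\tag{3.5}$$
where the expectation is over a standard normal $Z$ only. Since $f$ is convex, $\nu^n(x)\ge0$. We denote the standard normal distribution function by $\Phi$.

## 4. Convergence

The main theorem uses two assumptions.

**ASSUMPTION 4.0.1.** *The parameters $\alpha$, $\beta$, $\mu^0$ and the constant noise variance $\lambda>0$ are fixed.*

**ASSUMPTION 4.0.2.** *There is a fixed $n_0\ge1$ such that $x^n\in\arg\max_{x\in\mathcal X}\nu^n(x)$ for all $n\ge n_0$.*

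These are Assumptions 5.0.1 and 5.0.4 of [8], with an arbitrary initial design allowed. Assumption 4.0.1 is in force throughout. The first two results hold for every sequence of decisions and observations.

**LEMMA 4.1.** *If $A\subseteq\{0,\dots,n-1\}$ has $m\ge1$ elements, then $\mathrm{Var}^n\big[\frac1m\sum_{i\in A}\mu(x^i)\big]\le\lambda/m$.*

*Proof:* By (3.1) and $G=S-\lambda I$, the posterior covariance matrix of $\mu(x^0),\dots,\mu(x^{n-1})$ is
$$G-GS^{-1}G=\lambda I-\lambda^2S^{-1}\preceq\lambda I .$$
The vector of weights of the average has squared length $1/m$. □

We now compare the line of the candidate with the average of the other lines.

**PROPOSITION 4.2.** *For all $n\ge1$, $x\in\mathcal X$, and $t>0$,*
$$\frac{\Sigma^n(x,x)}{\sqrt{\beta+\lambda}}\le\sqrt{\frac\lambda n}+\frac{2R^n}{t}+\frac{\nu^n(x)}{t\,\Phi(-t)} .\tag{4.1}$$

*Proof:* With $f$ as in (3.5), let $g(z)=f(z)+f(-z)-2f(0)$. This function is convex, even, and zero at the origin, so it is nonnegative and nondecreasing in $|z|$. Hence
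$$2\nu^n(x)=\mathbb Eg(Z)\ge\mathbb P(|Z|\ge t)\,g(t)=2\Phi(-t)\,g(t).$$
Let $\bar a$ and $\bar b$ be the averages of $a_i$ and $b_i$ over $i<n$. A maximum is at least an average, so $f(-t)\ge\bar a-\bar bt$. Also $f(t)\ge a_n+b_nt$. Therefore
$$(b_n-\bar b)\,t-(2f(0)-a_n-\bar a)\le g(t)\le\frac{\nu^n(x)}{\Phi(-t)} .\tag{4.2}$$
We have $2f(0)-a_n-\bar a\le2R^n$ and $b_n\ge\Sigma^n(x,x)/\sqrt{\beta+\lambda}$. Finally, the Cauchy–Schwarz inequality and Lemma 4.1 give
$$\bar b=\frac{\mathrm{Cov}^n\big[\frac1n\sum_{i<n}\mu(x^i),\ \mu(x)\big]}{\sqrt{\lambda+\Sigma^n(x,x)}}\le\sqrt{\frac\lambda n}.$$
Substituting these three bounds into (4.2) and dividing by $t$ gives (4.1). □

**THEOREM 4.3.** *Under Assumptions 4.0.1 and 4.0.2, $\max_{x\in\mathcal X}\mathrm{Var}^n[\mu(x)]\to0$ almost surely.*

*Proof:* Let $M^n=\max_{i<n}\mu^n(x^i)$. By (3.4),
$$0\le\nu^n(x^n)\le\mathbb E[M^{n+1}\mid\mathcal F^n]-M^n .$$
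Taking expectations, summing, and using (3.3), we get for every $N$
$$\sum_{n=1}^N\mathbb E\,\nu^n(x^n)\le\mathbb EM^{N+1}-\mathbb EM^1\le r .\tag{4.3}$$
Thus $\mathbb E\,\nu^n(x^n)\to0$. For $n\ge n_0$ we have $\nu^n(x)\le\nu^n(x^n)$ for all $x$. Maximizing (4.1) over $x$ and taking expectations therefore gives
$$\frac{\mathbb EV^n}{\sqrt{\beta+\lambda}}\le\sqrt{\frac\lambda n}+\frac{2r}{t}+\frac{\mathbb E\,\nu^n(x^n)}{t\,\Phi(-t)} .\tag{4.4}$$
Letting $n\to\infty$ and then $t\to\infty$ shows that $\mathbb EV^n\to0$. Since $V^n$ is nonnegative and nonincreasing, its limit is zero almost surely. □

Theorem 4.3 contains Corollary 5.7 of [8]. It also contains Theorem 5.6 of [8], which draws the same conclusion from more hypotheses. Assumptions 5.0.2 and 5.0.3 of [8] were not used.

## 5. Further Consequences

### 5.1. Individual Sample Paths

Part of the analysis in [8] is carried out path by path. We show that the tools of Section 4 cover this as well. In this subsection the observations are arbitrary real numbers, and $\mu^n$, $\Sigma^n$, and $\nu^n$ are defined by (3.1) and (3.5).

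**PROPOSITION 5.1.** *For every sequence of decisions in $\mathcal X$ and every sequence of observations, $\nu^n(x^n)\to0$.*

*Proof:* We have $f(z)\le f(0)+|z|\max_i|b_i|$, and the Cauchy–Schwarz inequality gives $|b_i|\le\sqrt{\beta\Sigma^n(x,x)/\lambda}$. Hence $\nu^n(x)\le\sqrt{\beta\Sigma^n(x,x)/\lambda}$, which is the upper bound of [8] up to a constant. It remains to show that $\Sigma^n(x^n,x^n)\to0$.

Fix $\epsilon>0$ and $m\ge1$. Partition $\mathcal X$ into finitely many cells such that $\mathrm{Var}^0[\mu(x)-\mu(u)]\le\epsilon^2$ whenever $x$ and $u$ share a cell. By (3.1), the same bound holds for $\mathrm{Var}^n$. For all but finitely many $n$, the cell of $x^n$ contains $m$ earlier decisions, counted with repetition. Compare $\mu(x^n)$ with the average of $\mu$ over these. Lemma 4.1 and the triangle inequality for standard deviations give
$$\sqrt{\Sigma^n(x^n,x^n)}\le\sqrt{\lambda/m}+\epsilon .$$
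Since $\epsilon$ and $m$ are arbitrary, the claim follows. □

Under Assumption 4.0.2 this gives $\sup_x\nu^n(x)\to0$ on every path. That is Theorem 5.5 of [8], with a limit in place of a limit inferior. The next result uses boundedness of the posterior means in the form in which the proof in [8] applies it, that is, relative to the best sampled value $M^n$.

**COROLLARY 5.2.** *Consider a path on which Assumption 4.0.2 holds and on which, for each $u\in\mathcal X$, the sequence $M^n-\mu^n(u)$ is bounded. Then $\Sigma^n(x,x)\to0$ for every $x\in\mathcal X$.*

*Proof:* Fix $x$ and $m$. For $n\ge m$, inequality (4.2) remains valid when $\bar a$ and $\bar b$ are averages over $i<m$ only, and Lemma 4.1 then gives $\bar b\le\sqrt{\lambda/m}$. We have $f(0)=\max(M^n,\mu^n(x))$. So the hypothesis, applied at $x,x^0,\dots,x^{m-1}$, bounds $2f(0)-a_n-\bar a$ by a constant $C$ that does not depend on $n$ or $t$. Thus
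$$\frac{\Sigma^n(x,x)}{\sqrt{\beta+\lambda}}\le\sqrt{\frac\lambda m}+\frac Ct+\frac{\nu^n(x)}{t\,\Phi(-t)} .$$
By Proposition 5.1 and Assumption 4.0.2, $\nu^n(x)\to0$. Let $n$, then $t$, then $m$ tend to infinity. □

### 5.2. A Rate of Convergence

Returning to the Bayesian model, we can make Theorem 4.3 quantitative. We do not claim that the resulting rate is sharp.

**COROLLARY 5.3.** *Under Assumptions 4.0.1 and 4.0.2, $\mathbb EV^n=O(1/\sqrt{\log n})$.*

*Proof:* Let $N\ge\max(n_0,3)$. By (4.3), some $n$ with $N\le n<2N$ has $\mathbb E\,\nu^n(x^n)\le r/N$. Apply (4.4) to this $n$ with $t=\sqrt{\log N}\ge1$. The Mills ratio bound $\Phi(-t)\ge\frac{t}{1+t^2}\frac{e^{-t^2/2}}{\sqrt{2\pi}}$ gives $t\,\Phi(-t)\ge1/(2\sqrt{2\pi N})$. Since $V^{2N}\le V^n$,
$$\frac{\mathbb EV^{2N}}{\sqrt{\beta+\lambda}}\le\frac{2r}{\sqrt{\log N}}+\frac{\sqrt\lambda+2r\sqrt{2\pi}}{\sqrt N}.$$
Odd indices follow by monotonicity. □

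## 6. Conclusion and Future Work

With a fixed Gaussian process prior, constant positive noise variance, and exact maximization, the convergence theorem for the KGCP follows from a matrix identity, a convexity inequality, and a telescoping sum. The average of the sampled decisions serves as a reference whose variance is known to be small. This removes both the analysis near an accumulation point and the assumption on correlations, while working with expectations removes the assumption on posterior means.

The proof of Theorem 4.3 relies on the parameters being fixed and on the function being drawn from the prior. It would be useful to treat parameters that are re-estimated after each observation, as they are in the experiments of [8], and to find the true rate at which the posterior variance decays.

## REFERENCES

[1] J. BECT, F. BACHOC, AND D. GINSBOURGER, *A supermartingale approach to Gaussian process based sequential design of experiments*, Bernoulli, 25 (2019), pp. 2883–2919.

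[2] J.M. BUCKINGHAM, I. COUCKUYT, AND J. BRANKE, *Bayesian optimization for non-convex two-stage stochastic optimization problems*, arXiv:2408.17387, 2024.

[3] A.D. BULL, *Convergence rates of efficient global optimization algorithms*, Journal of Machine Learning Research, 12 (2011), pp. 2879–2904.

[4] L. DING, L.J. HONG, H. SHEN, AND X. ZHANG, *Knowledge gradient for selection with covariates: Consistency and computation*, Naval Research Logistics, 69 (2022), pp. 496–507.

[5] P. FRAZIER, W.B. POWELL, AND S. DAYANIK, *A knowledge-gradient policy for sequential information collection*, SIAM Journal on Control and Optimization, 47 (2008), pp. 2410–2439.

[6] P. FRAZIER, W.B. POWELL, AND S. DAYANIK, *The knowledge-gradient policy for correlated normal beliefs*, INFORMS Journal on Computing, 21 (2009), pp. 599–613.

[7] C.E. RASMUSSEN AND C.K.I. WILLIAMS, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

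[8] W. SCOTT, P. FRAZIER, AND W. POWELL, *The correlated knowledge gradient for simulation optimization of continuous parameters using Gaussian process regression*, SIAM Journal on Optimization, 21 (2011), pp. 996–1026.

[9] S. TAKENO, *Towards regret guarantees for one-step lookahead Bayesian optimization*, arXiv:2606.00956, 2026.

[10] S. TOSCANO-PALMERIN AND P.I. FRAZIER, *Bayesian optimization with expensive integrands*, SIAM Journal on Optimization, 32 (2022), pp. 417–444.

[11] E. VAZQUEZ AND J. BECT, *Convergence properties of the expected improvement algorithm with fixed mean and covariance functions*, Journal of Statistical Planning and Inference, 140 (2010), pp. 3088–3095.
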